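\documentclass[letterpaper,11pt]{amsart}
\usepackage{amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\zz}{\mathbb{Z}}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\cc}{\mathbb{C}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bS}{\mathbf{S}}

\begin{document}

\title{Identifiability of Phylogenetic Mixtures from Three-Leaf Marginals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that the trees, weights and component distributions of an $r$-class mixture on arbitrary binary trees are generically determined by its three-leaf marginals. This holds for every equivariant model with at least three states, once the number $n$ of leaves exceeds $r$ by a constant depending only on the model. For the Jukes-Cantor model, $n\ge r+11$ is sufficient and $n\ge r+1$ is necessary. For the same model and fixed $k\ge3$, the largest number of classes that is generically identifiable from $k$-leaf marginals is $F_{k-1}\binom{n}{k-2}+O(n^{k-3})$, where $F_j$ is a Fibonacci number. Without any genericity, we show that the Jukes-Cantor mixtures with positive weights, positive finite branch lengths and given four-leaf marginals form a set whose dimension is bounded in terms of $r$ alone.
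\end{abstract}

\maketitle

\section{Introduction}

The sites of a sequence alignment need not share one history. A phylogenetic mixture model allows for this by dividing the sites into $r$ unobserved classes, each with its own tree and its own substitution parameters. Inference under such a model requires that the classes be \emph{identifiable} from the distribution of site patterns. When there are many taxa, most patterns are never observed, and what can be estimated directly are the marginal distributions on a few taxa at a time. One would therefore like to know how large these marginals must be.

For a single class, Chang \cite{Chang} showed that three leaves are enough. For mixtures on arbitrary trees, generic identifiability of the trees was proved for two classes under the standard group-based models in \cite{APRS,HS}, and for three classes under the Jukes-Cantor model by Long and Sullivant \cite{LS}. These proofs find a set of leaves on which two lists of trees restrict differently, and then separate the two models on that set. The number of leaves needed for the first step is the disentangling number \cite{MMS}, which grows like $3\log_2r$ \cite{Sul}. Moreover, a parameter count shows that one marginal of a given size can identify only a bounded number of classes. Both facts suggest that more classes require larger marginals.

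Our main result is that they do not, provided that the marginals are used together. We state it for equivariant models, which include the Jukes-Cantor, Kimura, strand symmetric and general Markov models. Generic identifiability refers to the trees, the weights and the component distributions (Definition \ref{def:id}). The trees may be equal, similar or unrelated.

\begin{thm}\label{thm:triples}
Consider an equivariant model with at least three states and with $\delta$ free parameters per edge. Its $r$-class mixtures on binary $n$-leaf trees are generically identifiable from their three-leaf marginals whenever
$$n\ge r+1+\max\{10,3\delta\}.$$
\end{thm}

Thus $n\ge r+11$ suffices for the Jukes-Cantor and both Kimura models, and $n\ge r+37$ suffices for the general Markov model of DNA. There is only one tree on three leaves, so no single one of these marginals says anything about the trees. One consequence is that composite likelihood built from triples of taxa is a consistent estimator for generic mixtures in this range (Corollary \ref{cor:cl}).

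For the Jukes-Cantor model the bound is optimal up to the additive constant, and we can determine asymptotically what is gained from larger marginals. Let $F_1=F_2=1,F_3=2,\ldots$ be the Fibonacci numbers, and put
$$\nu_k(n)=\sum_{j=2}^kF_{j-1}\binom{n-2}{j-2}.$$

\begin{thm}\label{thm:k}
For each $k\ge3$ there is a constant $C_k$ such that the following holds for all $n\ge4$. The $r$-class Jukes-Cantor mixtures on binary $n$-leaf trees are generically identifiable from their $k$-leaf marginals if $r\le\nu_k(n)-C_kn^{k-3}$. They are not if $r>\nu_k(n)$. If $r>2\nu_k(n)$, then even the multiset of trees is not generically determined by these marginals.
\end{thm}

So triples identify about $n$ classes, quartets about $n^2$, and five-leaf marginals about $n^3/2$. Pairs do not identify even two.

Our last result concerns the parameters that generic statements leave out. Call a Jukes-Cantor mixture \emph{positive} if all weights are positive and all branch lengths are positive and finite.

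\begin{thm}\label{thm:fibres}
For each $r$ there is a constant $c(r)$ with the following property. For every $n\ge4$ and every positive $r$-class Jukes-Cantor mixture on binary $n$-leaf trees, the positive $r$-class mixtures with the same four-leaf marginals form a set of dimension at most $c(r)$. They involve at most $n^{c(r)}$ lists of trees.
\end{thm}

For comparison, the model has $r(2n-2)-1$ parameters, and there are $((2n-5)!!)^r$ lists of trees.

Earlier results on mixtures with many classes use the full distribution. Rhodes and Sullivant \cite{RS}, and Kagy and Sullivant \cite{KS}, prove generic identifiability when the trees share a common substructure. Mossel and Roch \cite{MR} distinguish typical mixtures from one another when $r$ is fixed, $n$ is large, and the leaves of the trees are labelled independently at random. Ba\~nos et al.\ \cite{Banos} show that group-based mixtures on arbitrary trees have the expected dimension when $n\ge2r+5$.

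In Section \ref{sec:prelim} we set up coordinates adapted to marginals. Section \ref{sec:single} describes the tangent space of the model on one tree. In Section \ref{sec:criterion} we reduce identifiability to the statement that certain sums of linear spaces are direct. This replaces the search for invariants separating each pair of lists of trees.

Section \ref{sec:triples} proves Theorem \ref{thm:triples} by an induction that removes one leaf and one class at a time. Section \ref{sec:larger} proves Theorem \ref{thm:k}. Finally, in Section \ref{sec:linear} we use linear invariants to prove Theorem \ref{thm:fibres}. None of the proofs relies on machine computation.

\section{Preliminaries}\label{sec:prelim}

Trees are binary and unrooted, with leaf set $[n]$. For $K\subseteq[n]$, let $T[K]$ be the subtree spanned by $K$, and let $T_{|K}$ be obtained from it by suppressing vertices of degree two. We fix a planar drawing of each tree, which arranges its leaves in a cycle. The three branches at an interior vertex are arcs of this cycle. Hence, for any two of these branches, there is a pair of \emph{consecutive} leaves with one leaf in each.

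Fix $\kappa\ge3$ states and a group $\Gamma$ of permutations of the states. In the \emph{equivariant model} of $\Gamma$ \cite{DK}, the root distribution is $\Gamma$-invariant, and each edge has a transition matrix satisfying $M(\gamma h,\gamma h')=M(h,h')$ for $\gamma\in\Gamma$. The trivial group gives the general Markov model, and the full symmetric group on four states gives the Jukes-Cantor model. Let $\omega$ be the number of orbits of $\Gamma$ on states, and let $\delta\ge\omega$ be the number of orbits on ordered pairs of distinct states.

We root each tree at an interior vertex. We absorb the weight $\pi$ of a class into its root distribution, obtaining an invariant vector $\rho$. A class then has
$$d=\omega+(2n-3)\delta$$
free parameters, which we allow to be complex. For generic parameters, Bayes' rule moves the root to any other vertex. Summing out a leaf $z$ maps the model on $T$ dominantly to the model on $T_{|[n]\setminus z}$.

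\begin{defn}\label{def:id}
The $r$-class mixtures are \emph{generically identifiable from $k$-leaf marginals} if the following holds for every list of trees $\bT=(T_1,\ldots,T_r)$ and all stochastic parameters on $\bT$ outside a proper algebraic subset. Any stochastic $r$-class mixture, on any list of trees, with the same $k$-leaf marginals has the same trees, weights and component distributions, up to the order of the classes.
\end{defn}

The competing mixture need not be generic, and it may have weights equal to zero. We use the following form of Chang's theorem.

\begin{thm}[\cite{Chang}]\label{thm:chang}
Suppose that two Markov processes on binary trees have positive root distributions and positive invertible transition matrices. If their three-leaf marginals agree, then their trees agree, and the processes agree up to relabelling the states at interior vertices.
\end{thm}

Let $H\subset\cc^\kappa$ be the space of functions on the states with sum zero, so that $\cc^\kappa=\cc1\oplus H$. Since $(e_1-e_2)(e_1-e_3)=e_1$ for the indicator functions $e_h$,
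\begin{equation}\label{eq:HH}
\text{the products of two elements of $H$ span $\cc^\kappa$.}
\end{equation}
It follows that the products of three elements do too.

For a complex measure $p$ on site patterns and $K\subseteq[n]$, the \emph{block} $p_K$ is the multilinear form on $H^K$ given by
$$p_K\big((f_a)_{a\in K}\big)=\sum_hp(h)\prod_{a\in K}f_a(h_a).$$
Let $V_K$ be the space of such forms and let $V=\bigoplus_{|K|\le k}V_K$. The marginal of $p$ on $K$ is equivalent to the blocks indexed by subsets of $K$. So the $k$-leaf marginals are equivalent to the image of $p$ in $V$.

Let $\phi_T:\cc^d\to V$ be the polynomial map of one weighted class. We write $x$ for its value and $W$ for the image of its differential, adding a subscript $i$ for the $i$th class. The mixture map is $\psi_\bT=x_1+\cdots+x_r$.

The \emph{leaf torus} $(\cc^*)^n$ acts on $V$ by multiplying $V_K$ by $\prod_{a\in K}t_a$. This action preserves the model. It replaces the matrix $M$ on the pendant edge at $a$ by $t_aM+(1-t_a)J$, where all entries of $J$ are $1/\kappa$. For a leaf $z$, let $P_z$ be the projection onto the blocks containing $z$. It generates the action of $t_z$.

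We use two standard facts about limits of subspaces. If a sum of subspaces of fixed dimensions is direct in the limit, then it is direct near the limit. Also, under a sufficiently general one-parameter subgroup of a torus, any subspace tends to a direct sum of subspaces of weight spaces.

\section{The Tangent Space of One Class}\label{sec:single}

Fix a leaf $z$. Let $u$ be its neighbour in $T$, and let $A$ and $B$ be the leaf sets of the other two branches at $u$. Write $V=V'\oplus V''$, where $V'$ is the kernel and $V''$ is the image of $P_z$. Let $W'$ and $W''$ be the two projections of $W$, and put
$$I=W\cap V',\qquad N=W\cap V''.$$
For an invariant function $f$ on the states, define $x^f\in V'$ by multiplying the joint law at all vertices by $f(h_u)$ and taking the blocks that do not contain $z$.

\begin{lemma}\label{lem:single}
Let $k=3$ and $n\ge4$. For generic parameters the following hold.
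\begin{enumerate}
\item $\dim W=d$, and $W'$ is the tangent space of the model on $T_{|[n]\setminus z}$ at the marginal of $x$.
\item $I$ consists of the vectors $x^f$. It projects injectively to $V_K$ for every $K\subseteq[n]\setminus z$ of size two or three.
\item $W''$ projects injectively to the sum of the blocks $\{z\}$, $\{z,a\}$ for all $a$, and $\{z,a,b\}$ for consecutive $a,b$.
\item If $\alpha\in A$, $\beta\in B$ and $c\notin\{z,\alpha,\beta\}$, then $N$ projects injectively to the sum of the two blocks $\{z,\alpha,c\}$ and $\{z,\beta,c\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first work at the point where $\rho$ is uniform and all transition matrices are the identity. There the differential identifies $\cc^d$ with the space $D$ of invariant measures supported on patterns with at most one change. These are the constant patterns and the patterns that are constant on each side of one edge. Each uses at most two states. Direct the edges away from $z$. For $\xi\in D$ and $h\ne h'$, let $\xi_e(h,h')$ be the mass of the pattern that changes from $h$ to $h'$ on $e$.

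Suppose that $\xi$ vanishes in the blocks listed in (3). Let $a,b\ne z$ be consecutive, let $v$ be the median vertex of $z,a,b$, and let $m(h_z,h_a,h_b)$ be the marginal of $\xi$. It annihilates $H\otimes\cc^\kappa\otimes\cc^\kappa$, so it does not depend on $h_z$. Taking $h_z$ to be a third state shows that $m=0$ whenever $h_a\ne h_b$.

For a vertex $w$, let $s_w$ be the sum of the $\xi_e$ along the path from $z$ to $w$. For $h\ne h'$ we have $m(h,h',h)=(s_a-s_v)(h,h')$, and similarly for $b$. Hence $s_a=s_v=s_b$. The consecutive pairs connect all the leaves other than $z$, and every interior vertex occurs as $v$. So $s_w$ is the same for all $w\ne z$, and $\xi_e=0$ except on the pendant edge at $z$. Thus $\xi$ is supported on patterns that are constant away from $z$, with masses independent of $h_z$. The invariant measures of this kind form a space of dimension $\omega$, and each is determined by a one-leaf marginal. We conclude that
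\begin{enumerate}
\item[(i)] $D$ injects into $V$, and its projection to the blocks in (3) has rank $d-\omega$.
\end{enumerate}
This argument also applies to trees with three leaves. Next we show that
\begin{enumerate}
\item[(ii)] $D$ injects into the sum of $V'$ and the two blocks in (4).
\end{enumerate}
Let $\xi$ be in the kernel. By (i) for $T_{|[n]\setminus z}$, the marginal of $\xi$ on $[n]\setminus z$ is zero. So $\xi_e=0$ unless $e$ is incident to $u$. Therefore $\xi$ is a measure $m(h_z,h_A,h_B)$ on patterns that are constant on $A$ and on $B$, and it annihilates $1\otimes\cc^\kappa\otimes\cc^\kappa$.

By symmetry assume $c\in B$. The block $\{z,\beta,c\}$ and \eqref{eq:HH} show that $m$ annihilates $H\otimes1\otimes\cc^\kappa$. The block $\{z,\alpha,c\}$ shows that it annihilates $H\otimes H\otimes H$. Hence it annihilates $\cc^\kappa\otimes\cc^\kappa\otimes H$, and so does not depend on $h_B$. As before, this gives $m=0$ when $h_z\ne h_A$. Since the sum over $h_z$ is zero, $m=0$.

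By semicontinuity, the ranks in (i) and (ii) are lower bounds for the generic ranks. This proves (4) and $\dim W=d$. The rest of (1) holds because summing out $z$ is dominant.

For (2) and (3), root the tree at $u$ and let $M$ be the matrix on the pendant edge at $z$. The equivariant matrix $Y=\mathrm{diag}(\rho)M$ may replace $\rho$ and $M$ as a parameter, and $\phi_T$ is linear in $Y$. Its value at $Y(h,h')=\rho(h)f(h)/\kappa$ is $x^f$, so $x^f\in I$. For $K$ as in (2), the map $f\mapsto x^f_K$ is injective at the special point by \eqref{eq:HH}, and hence generically. So the $x^f$ form a subspace of $I$ of dimension $\omega$. But $I$ lies in the kernel of the projection of $W$ to the blocks in (3), and this kernel has dimension at most $\omega$ by (i). The three spaces are therefore equal, which proves (2) and (3).
\end{proof}

\begin{lemma}\label{lem:radial}
Let $k\ge3$ and $n\ge4$, and let the parameters be generic. If $\xi\in W$ and $P_z\xi\in W$ for every leaf $z$, then $\xi$ is a multiple of $x$.
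\end{lemma}

\begin{proof}
By Lemma \ref{lem:single}(1) we may assume $k=3$. For each $z$, Lemma \ref{lem:single}(2) gives $\xi-P_z\xi=x^{f_z}$ for some $f_z$. Given $z$ with neighbour $u$, choose a leaf $z'$ with neighbour $u'\ne u$. There are leaves $a,b\notin\{z,z'\}$ such that the path from $a$ to $b$ passes through $u$ and then $u'$. Computing the marginal of $\xi$ on $\{a,b\}$ in two ways gives
$$Q\,\mathrm{diag}(f_z)\,M\,Q'=Q\,M\,\mathrm{diag}(f_{z'})\,Q'.$$
Here $Q$ is the joint law at $a$ and $u$, while $M$ and $Q'$ are the transition matrices from $u$ to $u'$ and from $u'$ to $b$. Generically $Q$ and $Q'$ are invertible and $M$ has no zero entry. So $f_z$ is constant, necessarily with value $\xi_\emptyset/x_\emptyset$. Every block omits some leaf, so $\xi=(\xi_\emptyset/x_\emptyset)x$.
\end{proof}

\section{From Dimension to Identifiability}\label{sec:criterion}

In \cite{LS}, a dimension theorem halves the number of invariants that must be found. Here a slightly stronger dimension statement removes the need for them. The proposition below is a version, for joins of several varieties, of the criterion of tangential weak defectivity used for tensors in \cite{CO}.

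\begin{prop}\label{prop:criterion}
Let $k\ge3$ and $n\ge4$. Suppose that for every list of $r$ trees, every leaf $z$, and generic parameters,
\begin{equation}\label{eq:star}
(W_1+P_zW_1)+W_2+\cdots+W_r\quad\text{is a direct sum of $r$ subspaces.}
\end{equation}
Then the $r$-class mixtures are generically identifiable from $k$-leaf marginals.
\end{prop}

\begin{proof}
For each list $\bT$, let $\Theta_\bT\subset\cc^{rd}$ be the largest Zariski open set on which the following hold. In each class, the entries of $\rho$ and of the transition matrices are nonzero, the matrices are invertible, $\dim W_i=d$, and the conclusion of Lemma \ref{lem:radial} is true. In addition, \eqref{eq:star} holds for every $z$ and every ordering of the classes. This set is dense, and $\psi_\bT$ is an immersion on it.

Fix lists $\bT$ and $\bS$. The image under $\psi_\bS$ of the complement of $\Theta_\bS$ has dimension less than $rd$. So for generic $\theta$, every solution of $\psi_\bS(\theta')=\psi_\bT(\theta)$ lies in $\Theta_\bS$. The variety of solutions $(\theta,\theta')\in\Theta_\bT\times\Theta_\bS$ has finite fibres over $\Theta_\bT$. By generic smoothness, for generic $\theta$ every solution $\theta'$ extends to a local holomorphic function of $\theta$. Writing $y_j$ for the classes of $\theta'$, we then have locally
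$$x_1+\cdots+x_r=y_1+\cdots+y_r.$$
The two sides parameterize the same germ of an $rd$-dimensional submanifold of $V$, with tangent space $U=\bigoplus W_i$.

The second derivative of a parameterization, taken modulo $U$, is a symmetric bilinear map $\mathrm{II}:U\times U\to V/U$ that does not depend on the parameterization. We compute its radical $R$. Clearly $\mathrm{II}(W_i,W_j)=0$ for $i\ne j$. Each $x_i$ lies in $R$, because the model of a weighted class is a cone. Differentiating the action of $t_z$ shows that $P_zx_i\in W_i$ and that
$$\mathrm{II}(\xi_i,P_zx_i)=P_z\xi_i \bmod U\qquad(\xi_i\in W_i).$$
So if $\sum\xi_i\in R$, then $P_z\xi_i\in U$ for all $i$ and $z$. By \eqref{eq:star} we get $P_z\xi_i\in W_i$, and Lemma \ref{lem:radial} makes $\xi_i$ a multiple of $x_i$. The same argument applies to $\theta'$. Thus
$$\langle x_1,\ldots,x_r\rangle=R=\langle y_1,\ldots,y_r\rangle.$$

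Write $y_j=\sum_ic_{ji}x_i$, with $c_{ji}$ holomorphic in $\theta$. Modulo $R$, the differential of $y_j$ is $\sum_ic_{ji}\,dx_i$. Its rank is $d-1$ times the number of nonzero $c_{ji}$. But the differential of $y_j$ takes values in a $d$-dimensional tangent space that contains $y_j\in R$, so this rank is at most $d-1$. Hence each $y_j$ is a multiple of a single $x_i$. The $x_i$ and the $y_j$ are two bases of $R$ with the same sum, so they agree up to order.

The set of $\theta$ for which these conclusions fail is not Zariski dense, and it is invariant under a common rescaling of the weights. Its closure therefore does not contain the hyperplane of total weight one. For stochastic parameters, $x_i=y_j$ says that two classes have the same weight and the same three-leaf marginals. Theorem \ref{thm:chang} completes the proof.
\end{proof}

\section{Disentangling with Three Leaves}\label{sec:triples}

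In this section $k=3$. We verify \eqref{eq:star} by assigning one leaf to each class. The blocks that contain this leaf determine almost all of that class, and enough of them are left over to determine where the leaf is attached in every other class. The argument is in the spirit of the Horace method \cite{AH} and of the tropical method of \cite{Draisma} used in \cite{LS}.

The spaces $W,W',W'',I,N$ vary algebraically on a dense open set of parameters that is invariant under the leaf torus, and they move with the torus action. So to show that a sum of such spaces from different classes is generically direct, it suffices to make it direct by applying torus elements to the classes separately.

\begin{lemma}\label{lem:pack}
If $n\ge r+10$, then for every leaf $z$ the sum $W_1''+N_2+\cdots+N_r$ is generically direct.
\end{lemma}

\begin{proof}
Identify the block $\{z,a,b\}$ with the edge $ab$ of the complete graph on $[n]\setminus z$. The consecutive pairs of $T_1$ form a path $\mathcal P$ in this graph. For $i\ge2$, choose leaves $\alpha_i$ and $\beta_i$ from the two sets $A$ and $B$ determined by $z$ in $T_i$.

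We choose distinct leaves $c_2,\ldots,c_r\ne z$ in turn, so that the paths $\alpha_ic_i\beta_i$ share no edge with each other or with $\mathcal P$. It is enough for $c_i$ to avoid
\begin{itemize}
\item the at most $r-2$ earlier leaves $c_j$;
\item $\alpha_i$, $\beta_i$, and their at most four neighbours in $\mathcal P$;
\item $\alpha_j$ and $\beta_j$ for the at most two earlier $j$ with $c_j\in\{\alpha_i,\beta_i\}$.
\end{itemize}
This excludes at most $r+8<n-1$ leaves, so the choice is possible.

Apply to class $i\ge2$ the torus element with $t_{c_i}=\tau^2$, $t_{\alpha_i}=t_{\beta_i}=\tau$, and all other coordinates $1$. It multiplies the blocks $\{z,\alpha_i,c_i\}$ and $\{z,\beta_i,c_i\}$ by $\tau^3$, and all other blocks of $V''$ by lower powers. By Lemma \ref{lem:single}(4), as $\tau\to\infty$ the space $N_i$ tends to a subspace of these two blocks. Different classes receive different blocks. By Lemma \ref{lem:single}(3), $W_1''$ projects injectively to the blocks that none of them receives. So the sum is direct in the limit.
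\end{proof}

\begin{prop}\label{prop:dim}
Let $c=\max\{10,3\delta\}$. If $n\ge r+c$, then $W_1+\cdots+W_r$ is generically direct.
\end{prop}

\begin{proof}
We use induction on $r$, the case $r=1$ being trivial. Fix a leaf $z$. By Lemma \ref{lem:single}(1) and induction, $E=W_2'+\cdots+W_r'$ is direct. Since $(n-1)^2\ge(r-1+c)^2\ge4c(r-1)\ge12\delta(r-1)$, we have
$$\dim E\le2\delta(n-2)(r-1)<\binom n3=\binom{n-1}2+\binom{n-1}3.$$
Degenerate $E$ under the leaf torus to a direct sum $E_0$ of subspaces of blocks. By the inequality, $E_0$ projects to zero in some block of $V'$ of size two or three. Lemma \ref{lem:single}(2) gives $I_1\cap E_0=0$. So some torus translate of $I_1$ meets $E$ trivially, and generically $I_1\cap E=0$.

It follows that $I_1+W_1''+W_2+\cdots+W_r$ is generically direct. Indeed, projecting a relation to $V'$ shows that its term in $I_1$ is zero and that its term in $W_i$ lies in $N_i$. Lemma \ref{lem:pack} then shows that all terms are zero. Finally, letting $t_z\to\infty$ in the first class makes $W_1$ tend to $I_1\oplus W_1''$.
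\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:triples}]
We have $W_1+P_zW_1=W_1'\oplus W_1''$. Consider a relation among the spaces $W_1',W_1'',W_2,\ldots,W_r$, and project it to $V'$. By Proposition \ref{prop:dim} for $r$ classes on $n-1$ leaves, its term in $W_1'$ is zero and its term in $W_i$ lies in $N_i$ for $i\ge2$. By Lemma \ref{lem:pack}, all terms are zero. So \eqref{eq:star} holds, and Proposition \ref{prop:criterion} applies.
\end{proof}

\begin{cor}\label{cor:cl}
Under the hypotheses of Theorem \ref{thm:triples}, draw independent sites from a generic $r$-class mixture. Estimate it by maximizing the product of the likelihoods of all triples of taxa, over all stochastic $r$-class mixtures. Almost surely, up to the order of the classes, the estimated trees are eventually correct, and the estimated weights and component distributions converge to the true ones.
\end{cor}

\begin{proof}
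The estimate minimizes the sum, over triples, of the relative entropies of the empirical marginals with respect to the fitted ones. At the true parameters this sum tends to zero almost surely. By Pinsker's inequality, the fitted marginals converge to the true marginals. The parameter space is a finite disjoint union of compact sets, and Theorem \ref{thm:triples} identifies every limit point.
\end{proof}

\section{Larger Marginals}\label{sec:larger}

From now on the model is Jukes-Cantor, so $d=2n-2$. Identify the states with $\zz_2\times\zz_2$. The nontrivial characters form a basis of $H$, and the resulting coordinates on $V_K$ are the Fourier coordinates $q_g$ with $g\in(\zz_2\times\zz_2)^n$ supported exactly on $K$. They vanish on the model unless $\sum g_a=0$, and in that case one class gives
$$q_g=\pi\prod_{e\in\Phi_T(g)}a_e$$
\cite{ES}. Here $a_e$ is the nontrivial eigenvalue on $e$, and $\Phi_T(g)$ is the set of edges $e$ such that the sum of $g$ over one side of $e$ is nonzero. Positive finite branch lengths correspond to $0<a_e<1$.

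The sets $\Phi_T(g)$ are exactly the \emph{subforests} of $T$, that is, the edge sets in which no interior vertex has degree one \cite{SF}. The leaves of $\Phi_T(g)$ form the support of $g$. There are $F_{j-1}$ subforests with a given set of $j\ge2$ leaves: the Fibonacci recursion follows by asking whether the edge above a cherry of the restricted tree is used.

The model on $T$ spans a subspace $V_T\subseteq V$ with one coordinate for each subforest with at most $k$ leaves. Let $L_T\subseteq V_T$ consist of the functions
$$\ell(\Phi)=\ell_0+\sum_{e\in\Phi}\ell_e.$$
For nonzero parameters, the tangent space at $x$ is the coordinatewise product $W(x)=xL_T$.

\subsection{The obstruction}

\begin{prop}\label{prop:upper}
Let $k\ge2$, $n\ge4$ and $\nu=\nu_k(n)$. If $r>\nu$, then $r$-class mixtures are not generically identifiable from $k$-leaf marginals. If $r>2\nu$, there is a nonempty open set of positive mixtures each of which has the same $k$-leaf marginals as a positive mixture on a different multiset of trees.
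\end{prop}

\begin{proof}
Let $T$ have the cherry $\{1,2\}$, with third edge $e$. \emph{Sliding} the cherry means replacing $(a_1,a_2,a_e)$ by $(sa_1,sa_2,a_e/s)$, where $a_1$ and $a_2$ are the pendant parameters. This changes only the coordinates of subforests containing both $1$ and $2$. These coordinates span a subspace $Z\subseteq V_T$ of dimension $\nu$. If $r>\nu$ classes all have the tree $T$, their $r$ slides have linearly dependent derivatives everywhere. By the constant rank theorem, a generic positive mixture then lies on a real curve of mixtures with the same marginals.

For the second claim, let $3$ be a leaf adjacent to the other end of $e$. Let $T'$ be obtained by exchanging $2$ and $3$, and let $Z'$ be the subspace belonging to its cherry $\{1,3\}$. The derivative of a slide is $x\ell$, where $\ell\in Z$ is nonzero in all $\nu$ coordinates. Since the points $x$ span $V_T$, the derivatives for $\nu$ generic classes on $T$ span $Z$. So the slides of $\nu$ generic classes on $T$ and $\nu$ on $T'$ produce every sufficiently small change in $Z+Z'$, locally uniformly in the parameters.

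Now take a further class on $T$ with $a_e$ close to $1$. Slide it until $a_e=1$, regard it as a class on $T'$, and slide the cherry $\{1,3\}$ slightly to make it positive again. The total change is a small element of $Z+Z'$, which the other $2\nu$ classes can cancel. Any remaining classes are left fixed.
\end{proof}

In particular, $\nu_2(n)=1$ and $\nu_3(n)=n-1$.

\subsection{Sums of tangent spaces}

The obstruction above is a small fixed subspace that meets every tangent space. We now show that, up to a small error, nothing else prevents directness. The exchange step in the proof is the stationarity argument of \AA dlandsvik \cite{Adl}, which Taveira Blomenhofer and Casarotti \cite{BC1,BC2} developed for varieties invariant under a group. Hypothesis \eqref{eq:slope} takes the place of the group.

\begin{lemma}\label{lem:join}
Suppose that for every tree $T$ and every subspace $Z\subseteq V$,
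\begin{equation}\label{eq:slope}
\mu\dim(Z\cap W(x))\le\dim Z\quad\text{for generic $x$ in the model on $T$.}
\end{equation}
Let $E\subseteq V$ be a subspace with $s+d+\dim E\le\mu$. Then for any $s$ trees and generic parameters, $E+W(x_1)+\cdots+W(x_s)$ is direct.
\end{lemma}

\begin{proof}
For a list $\bS$ of $m$ trees with points $\mathbf x=(x_1,\ldots,x_m)$, put $U(\mathbf x)=E+\sum W(x_i)$. Let $t(\bS)$ be the maximum, over all trees $T$, of the generic value of $\dim(W(y)\cap U(\mathbf x))$ for $y$ in the model on $T$. If the lemma fails, then $t(\bS)\ge1$ for some list of at most $s-1$ trees. Append trees one at a time for as long as this can increase $t$. Since $t\le d$, we stop at a list with $m\le s+d-2$. Let $t\ge1$ be its value, attained by $T$.

Take $y,\mathbf x,\mathbf x'$ generic. Adding $W(x_i')$ to $U(\mathbf x)$ does not enlarge its intersection with $W(y)$. By symmetry, replacing $x_i$ by $x_i'$ leaves the intersection unchanged. Replacing the points one at a time gives
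$$W(y)\cap U(\mathbf x)=W(y)\cap U(\mathbf x').$$
Let $Z$ be the subspace of vectors that lie in $U(\mathbf x')$ for generic $\mathbf x'$. We have shown that $\dim(Z\cap W(y))\ge t$ for generic $y$, so $\dim Z\ge\mu t$.

On the other hand, $Z+W(x_1)+\cdots+W(x_{i-1})$ lies in $U(x_1,\ldots,x_{i-1},x_i',\ldots,x_m')$. It therefore meets $W(x_i)$ in dimension at most $t$. Adding the $W(x_i)$ to $Z$ in turn gives
$$\dim E+md\ge\dim U(\mathbf x)\ge\dim Z+m(d-t).$$
Thus $\mu t\le\dim E+mt\le(\dim E+m)t<\mu t$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:slope}
For fixed $k\ge4$ and large $n$, condition \eqref{eq:slope} holds with $\mu=F_{k-1}\binom n{k-2}-O(n^{k-3})$, where the implied constant depends only on $k$.
\end{lemma}

\begin{proof}
We may assume $Z\subseteq V_T$. The points $x$ with nonzero parameters form a torus that acts on the coordinates of $V_T$ with distinct characters. So $x^{-1}Z$ degenerates to the coordinate subspace $Z_0$ of some set $\mathcal Q$ of subforests, with $|\mathcal Q|=\dim Z$. By semicontinuity, $\dim(Z\cap xL_T)\le\dim(Z_0\cap L_T)$ for generic $x$.

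We will construct a random set $\mathcal F$ of subforests with two properties. No nonzero $\ell\in L_T$ vanishes on $\mathcal F$, and each subforest belongs to $\mathcal F$ with probability at most $1/\mu$. The first property gives $\dim(Z_0\cap L_T)\le|\mathcal Q\cap\mathcal F|$, and taking expectations then proves the lemma.

Draw $k+1$ leaves in turn, each uniformly among those neither equal nor consecutive to an earlier one, and call the resulting set $R$. Let $\mathcal F$ consist of the following subforests.
\begin{enumerate}
\item[(a)] All subforests with at most $k$ leaves, at least $k-1$ of which lie in $R$.
\item[(b)] For each consecutive pair $\{a,b\}$ disjoint from $R$, one uniformly random subforest with leaf set $\{a,b\}\cup R_{ab}$. Here $R_{ab}$ consists of the first $k-2$ drawn leaves that are not consecutive to $a$ or $b$.
\end{enumerate}

A given subforest occurs in (a) with probability $O(n^{-(k-1)})$. A leaf set in (b) contains exactly one consecutive pair, so it determines both $\{a,b\}$ and $R_{ab}$. The first $k-2$ draws form a prescribed set with probability at most $(1+O(1/n))/\binom n{k-2}$. If $R_{ab}$ equals that set in any other way, then a further draw is consecutive to $a$ or $b$, and this has probability $O(n^{-(k-1)})$. There are $F_{k-1}$ subforests on each leaf set, so the probability bound follows.

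Now suppose that $\ell$ vanishes on $\mathcal F$. For a leaf $a$, consider $T_{|R\cup\{a\}}$, giving each edge the sum of the $\ell_e$ along the corresponding path of $T$. All its $k$-leaf subforests occur in (a). As in \cite{LS}, each interior edge is the difference of two of them: take a $k$-leaf subtree containing that edge and its four neighbours, and then delete the edge. So the interior edges have weight zero. Hence $\ell_0$ plus the sum of any $k$ pendant weights is zero. There are more than $k$ leaves, so the pendant weights are equal. A subforest on $k-1$ leaves of $R$ then shows that they and $\ell_0$ are zero.

Let $s_v$ be the sum of the $\ell_e$ along the path from a fixed leaf of $R$ to the vertex $v$. Varying $a$, we find that $s_v=0$ for every leaf and every vertex of $T[R]$. Let $v$ be any other vertex. Then $R$ lies in one branch at $v$, and there are consecutive leaves $a,b$, one in each of the other branches. In $T_{|R\cup\{a,b\}}$ they form a cherry at $v$, and every other vertex $w$ has $s_w=0$. The subforest $\Phi$ chosen in (b) for this pair therefore has $\ell(\Phi)=-s_v$ or $-2s_v$, according to whether or not it uses the third edge at $v$. So $s_v=0$ for all $v$, and $\ell=0$.
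\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:k}]
The negative statements are Proposition \ref{prop:upper}. For $k=3$, the positive statement is Theorem \ref{thm:triples}, with $C_3=10$. For $k\ge4$, apply Lemma \ref{lem:join} with $s=r-1$ and $E=W_1+P_zW_1$, which has dimension at most $2d$. This gives \eqref{eq:star} whenever $r\le\mu-3d$. By Lemma \ref{lem:slope} we may take $\mu-3d=\nu_k(n)-O(n^{k-3})$, and Proposition \ref{prop:criterion} applies. Enlarging $C_k$ makes the claim vacuous for small $n$.
\end{proof}

\section{Linear Invariants and Exceptional Parameters}\label{sec:linear}

Identifiability cannot hold at all positive parameters. If $r$ classes agree except on one edge, the mixture sees only the weighted mean of the parameters on that edge, and its fibre has dimension at least $2r-2$. We now show that the dimension of a fibre cannot grow with $n$. As in \cite{LS}, the first step uses linear invariants.

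For a positive mixture and leaves $a,b$, possibly equal, define $v(ab)\in\rr^r$ by
$$v_i(ab)=\sqrt{\pi_i}\prod_{e\in T_i[\{a,b\}]}a_{i,e}.$$
A tree metric determines its tree and branch lengths, so $v$ determines the mixture. Write $ab\perp cd$ if the paths joining $a$ to $b$ and $c$ to $d$ are edge-disjoint in every $T_i$.

Let $C$ and $G$ be distinct nonzero elements of $\zz_2\times\zz_2$. Let $q(ab,cd)$ be the Fourier coordinate of the mixture that has $C$ at $a,b,c,d$. Let $q'(ab,cd)$ be the one that has $C$ at $a,b$ and $G$ at $c,d$. Labels at a repeated leaf are added. The difference $q-q'$ is a linear invariant of Lake's type \cite{Lake}.

\begin{lemma}\label{lem:lake}
For a positive mixture, $ab\perp cd$ if and only if $q(ab,cd)=q'(ab,cd)$. Moreover,
\begin{equation}\label{eq:inner}
\langle v(ab),v(cd)\rangle=q(ab,cd)-\sum_{i=1}^r\big|v_i(ac)v_i(bd)-v_i(ad)v_i(bc)\big|,
\end{equation}
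and the sum vanishes if $ab\perp cd$.
\end{lemma}

\begin{proof}
Fix a class. Let $p$ be its weight times the product of the $a_e$ over the edges that separate one of $a,b,c,d$ from the other three. Let $m$ be the product over the edges that separate two from two. All edges of the second kind induce the same pairing. Of the three products $v_i(ab)v_i(cd)$, $v_i(ac)v_i(bd)$ and $v_i(ad)v_i(bc)$, the one for this pairing is $p$ and the other two are $pm^2$. If there is no such edge, all three are $p$.

The class contributes $p$ to $q$. It contributes $p$ to $q'$ if the two paths are edge-disjoint, and $pm<p$ otherwise. Summing over the classes gives the claims.
\end{proof}

Thus the four-leaf marginals determine the relation $\perp$ and many inner products. As in the work of Feldman, O'Donnell and Servedio on product distributions \cite{FOS}, we will recover all the vectors from a few that span them. The difficulty is that the spanning pairs must avoid the pair being recovered in all $r$ trees. We arrange this by combining the minimax theorem with a bound on VC dimension, following Moran and Yehudayoff \cite{MY}.

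\begin{lemma}\label{lem:cells}
Let $T_1,\ldots,T_r$ be trees, and let $v$ be any map from pairs of distinct leaves to $\rr^r$. One can mark $O_r(1)$ edges in each tree and choose a set $\mathcal Y$ of $O_r(1)$ pairs with the following property. If no marked edge separates the two leaves of a pair $y$, then $v(y)$ lies in the span of $\{v(y'):y'\in\mathcal Y,\ y'\perp y\}$.
\end{lemma}

\begin{proof}
A \emph{cut} is a choice of at most $6r^2$ edges in each tree. Deleting them divides the trees into \emph{pieces}. A pair is \emph{local} if it lies in one piece of each tree. For each cut, fix at most $r$ local \emph{reference} pairs whose vectors span those of all local pairs. The cut \emph{serves} a leaf if no piece containing that leaf contains a reference pair. A local pair $y$ that contains a served leaf satisfies $y\perp y'$ for all reference pairs $y'$. So it suffices to find $O_r(1)$ cuts that together serve every leaf, and to take the unions of their edges and of their reference pairs.

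Fix a probability measure on the leaves, and let $\eta=1/(2r^2)$. In each tree, first delete the pendant edges at leaves of mass greater than $\eta/3$. While some piece with at least two leaves has mass greater than $\eta$, delete an edge of it that has mass at least $\eta/3$ on both sides. Such an edge exists. Otherwise we could direct each edge away from its side of mass less than $\eta/3$, and a sink would show that the piece has mass less than $\eta$. At the end, all pieces of the tree but at most one have mass at least $\eta/3$, so at most $3/\eta=6r^2$ edges were deleted. The leaves not served by this cut have mass at most $r^2\eta=1/2$.

By the minimax theorem, some probability measure on cuts serves each leaf with probability at least $1/2$. Associate to each leaf the set of cuts that serve it. Any $m$ cuts divide the leaves into at most $(6r^2m+1)^r$ groups, such that the leaves of a group are served by the same ones among these cuts. So this set system has VC dimension $O_r(1)$. The $\epsilon$-net theorem \cite{HW} states that in a system of VC dimension $D$, some $O(D+1)$ points meet every set of measure at least $1/2$. These are the required cuts.
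\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fibres}]
Take any positive mixture with the given four-leaf marginals, and apply Lemma \ref{lem:cells} to its trees and vectors. The marked edges divide the leaves into $O_r(1)$ \emph{cells}. To count the possible cells, we apply the lemma in a particular way. Fix one positive mixture $\theta_0$ with these marginals. For any other such mixture $\theta$, use the trees of $\theta_0$ together with the vectors $v$ of $\theta$. This is legitimate because, by Lemma \ref{lem:lake}, both mixtures have the same relation $\perp$.

Choose at most $r$ pairs whose vectors span all the $v(ab)$, and let $K_0$ be the set of their leaves. For each cell $S$, each class $i$ and each $w\in K_0$, root the tree $T_i$ of $\theta$ at $w$. Choose $c,c'\in S$, possibly equal, whose most recent common ancestor is that of $S$. Let $K$ consist of $K_0$, the leaves of $\mathcal Y$, and all these leaves $c,c'$. Then $|K|=O_r(1)$. The marked edges and the other choices form a \emph{record}, for which there are $n^{O_r(1)}$ possibilities.

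We claim that the record, the marginals, and the values of $v$ on pairs from $K$ determine $v$. There are three steps.

First, let $y$ be a pair of distinct leaves in one cell. Then $v(y)$ lies in the span of the known vectors $v(y')$ with $y'\in\mathcal Y$ and $y'\perp y$. Its inner products with them are the known numbers $q(y,y')$, so $v(y)$ is determined. Also $v(aa)$ is known, since it does not depend on $a$.

Second, let $a\in S$ and $w\in K_0$, and let $c,c'$ be the leaves chosen for $S$, $i$ and $w$. No edge of $T_i$ separates $\{a,w\}$ from $\{c,c'\}$, because an edge above both $c$ and $c'$ is above all of $S$. By the description of the three products in the proof of Lemma \ref{lem:lake},
$$v_i(aw)=\frac{\min\{v_i(ac)v_i(c'w),\ v_i(ac')v_i(cw)\}}{v_i(cc')}.$$
The right side is known by the first step.

Third, let $a,b$ be arbitrary. For $c,d\in K_0$, the right side of \eqref{eq:inner} is now known. The vectors $v(cd)$ span a space containing $v(ab)$, so $v(ab)$ is determined. This proves the claim.

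For a fixed record, these steps express each $v_i(ab)$ as a semialgebraic function of at most $r|K|^2$ real numbers, by a formula whose complexity depends only on $r$. Hence the fibre has dimension $O_r(1)$.

The trees are determined by the truth values of the at most $rn^4$ inequalities $v_i(ab)v_i(cd)>v_i(ac)v_i(bd)$. By quantifier elimination, for a fixed record these depend only on the signs of $O_r(n^4)$ polynomials of degree $O_r(1)$ in $O_r(1)$ variables. A family of $s$ polynomials of bounded degree in $m$ variables has $O(s^m)$ sign patterns when $m$ is fixed \cite{PR}. So each record allows $n^{O_r(1)}$ lists of trees, and the theorem follows.
\end{proof}

\end{document}
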